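\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\eps{\varepsilon}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\cS{\mathcal S}
\def\cK{\mathcal K}
\def\iu{\mathrm i}
\def\e{\mathrm e}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Transient dynamics under time-dependent perturbations:\\ dimension-free bounds from real pseudospectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $\dot x=A(t)x$, where $A(t)$ is real, absolutely continuous, and Hurwitz for every $t$. We prove that the propagator from $t_0$ to $t$ has norm at most
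$c\,\|A(t)\|\,r(A(t))^{-1}\exp\bigl(c\int_{t_0}^t\|\dot A\|/r(A)\bigr)$,
where $r$ is the \emph{real} stability radius and $c$ is an absolute constant. No resolvent norm enters, although the real radius can exceed the complex one by any factor. The bound comes from a family of quadratic Lyapunov functions whose relative variation is controlled by the real radius alone. For controllable systems, this extends the logarithmic variation criterion of Freedman and Zames, up to the constant, from one scalar gain to real matrix gains. It follows that a joint pseudospectrum whose unstructured part is real bounds the growth under absolutely continuous perturbations with any real linear structure. For a real sparsity pattern, purely structured pseudospectra yield an admissible rate of variation that is independent of the system if and only if the pattern is rectangular.
\end{abstract}

\noindent\textbf{Key words.} real stability radius, structured pseudospectrum, frozen coefficients, slowly varying system, transient bound, parameter-dependent Lyapunov function.

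\smallskip\noindent\textbf{AMS subject classifications.} 15A18, 34D20, 93D09, 93D30

\section{Introduction}

\begin{flushright}\small
Many systems are structured, and if they are perturbed,\\ the perturbations are structured too.\\[1mm]
L.~N.~Trefethen (2007)
\end{flushright}

\subsection{Complex and real stability radius}
A square matrix is called \emph{Hurwitz} if all its eigenvalues have negative real part. We write $\|\cdot\|$ for the matrix 2-norm and $\|\cdot\|_F$ for the Frobenius norm. A real Hurwitz matrix $A$ has two distances to instability,
\begin{align*}
\eps_\star(A)&=\min\{\|\Theta\| : \Theta\in\C^{n\times n},\ A+\Theta\text{ is not Hurwitz}\},\\
r(A)&=\min\{\|\Theta\| : \Theta\in\R^{n\times n},\ A+\Theta\text{ is not Hurwitz}\}.
\end{align*}
The complex radius $\eps_\star$ is reciprocal to the largest resolvent norm in the right half-plane, and this is why it bounds solutions of differential equations. The real radius $r$ has no such interpretation. The ratio $r/\eps_\star$ is unbounded already for $n=2$, and time-dependent real perturbations much smaller than $r$ can destroy stability; see \cite{HP05}. It has been argued that eigenvalues under real or otherwise structured perturbations are a poor guide to dynamics \cite{Tre07,TE05}.

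\subsection{Frozen coefficients}
Our main result shows that the real radius does control the dynamics, even of a nonautonomous equation, once the \emph{variation} of the matrix is measured against it.

\begin{theorem}[Transient bound from the real stability radius]\label{thm:main}
There is an absolute constant $c$ with the following property. Let $A:[t_0,t]\to\R^{n\times n}$ be absolutely continuous, with $A(\tau)$ Hurwitz for every $\tau$. Then the propagator of $\dot x=A(\tau)x$ satisfies
\begin{equation}\label{main}
\|\Phi(t,t_0)\|\le c\,\frac{\|A(t)\|}{r(A(t))}\,
\exp\Bigl(c\int_{t_0}^t\frac{\|\dot A(\tau)\|}{r(A(\tau))}\,d\tau\Bigr).
\end{equation}
\end{theorem}

The integral is the length of the path in the quasihyperbolic metric of the set of real Hurwitz matrices. Applying the theorem to $A(t)+\sigma I$ with $\sigma>0$ gives a stability criterion. If $A(t)$ is bounded, $A(t)+\sigma I$ is Hurwitz with real stability radius at least $\eps$, and
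\begin{equation}\label{rate}
\limsup_{T\to\infty}\frac1T\int_0^T\|\dot A(t)\|\,dt<\frac{\sigma\eps}{c},
\end{equation}
then all solutions decay exponentially. We make no attempt to optimize $c$. An example in section~\ref{sec:examples} shows that it cannot be smaller than $1/4$.

The classical results on slowly varying systems \cite{Des69,Cop78,IOP87}, and their versions for total variation \cite{GLLB18}, rely on a bound for the frozen matrices or their exponentials. The admissible rate tends to zero as this bound grows. Frequency-domain results such as \cite{ZW91} use $H^\infty$ norms, which correspond to the complex radius. The threshold in \eqref{rate} involves none of these quantities, and it does not depend on $n$.

\subsection{Real matrix gains and Lyapunov norms}
We obtain Theorem~\ref{thm:main} from a result that also covers perturbations with restricted range and corange. For $A\in\R^{n\times n}$, $B\in\R^{n\times p}$ and $C\in\R^{q\times n}$, let
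\[
A_K=A+BKC,\qquad \cK=\{K\in\R^{p\times q}: A_K\text{ is Hurwitz}\},
\]
and let $r(K)$ be the distance in the 2-norm from $K$ to $\R^{p\times q}\setminus\cK$. For $A=0$ and $B=C=I$, this is the real stability radius of $K$.

\begin{theorem}[Lyapunov norms]\label{thm:lyap}
There is an absolute constant $c_0$ with the following property. Let $(A,B)$ be controllable and $C\ne0$. Then there are real symmetric positive definite matrices $P(K)$, $K\in\cK$, with associated norms $|x|_K=(x^TP(K)x)^{1/2}$, such that:
\begin{itemize}
\item[(i)] $A_K^TP(K)+P(K)A_K$ is negative semidefinite for every $K\in\cK$.
\item[(ii)] For every absolutely continuous path $K:[t_0,t]\to\cK$ and every $x\in\R^n$,
\[
|x|_{K(t)}\le \e^{c_0\ell}\,|x|_{K(t_0)},\qquad\text{where}\quad \ell=\int_{t_0}^t\frac{\|\dot K(\tau)\|}{r(K(\tau))}\,d\tau .
\]
\item[(iii)] For such a path, the solutions of $\dot x=A_{K(\tau)}x$ satisfy $|x(t)|_{K(t)}\le\e^{c_0\ell}\,|x(t_0)|_{K(t_0)}$.
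\end{itemize}
\end{theorem}

The closest earlier work concerns a single scalar gain, $p=q=1$. The criteria of Brockett and Forys \cite{BF64} and of Freedman and Zames \cite{FZ68} deduce stability from a decay rate on an interval of constant gains and from the logarithmic variation of the gain, with explicit constants. Apart from the constant, Theorem~\ref{thm:lyap} extends this principle to real matrix gains of any size. We are not aware of an earlier such extension. The scalar proofs use a multiplier that commutes with the frozen gain. For a matrix gain, the input and output directions in which the transfer function is large change with the frequency, and the main task is to control this change.

\subsection{Joint pseudospectrum and time-dependent structured perturbations}
Guglielmi and Lubich \cite{GL24} introduced a joint pseudospectrum, which combines structured perturbations of size $\delta$ with unstructured complex perturbations of size $\eps$. They used it to obtain transient bounds for constant structured perturbations. We take the unstructured part to be real. For $A\in\R^{n\times n}$ and a subspace $\cS\subset\R^{n\times n}$, let $\alpha^{\cS,\R}_{\delta,\eps}(A)$ be the largest real part of an eigenvalue of
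\[
A+\Delta+\Theta,\qquad \Delta\in\cS,\ \|\Delta\|_F\le\delta,\qquad \Theta\in\R^{n\times n},\ \|\Theta\|_F\le\eps .
\]
This number is nonpositive whenever $\delta$ is at most the structured $\eps$-stability radius of \cite{GL24}. It can be negative also for $\eps$ far beyond $\eps_\star(A)$.

\begin{corollary}[Structured perturbations]\label{cor:joint}
Let $\eps>0$, $\delta\ge0$ and $\alpha=\alpha^{\cS,\R}_{\delta,\eps}(A)$. For every absolutely continuous $\Delta(t)\in\cS$ with $\|\Delta(t)\|_F\le\delta$, the propagator of $\dot x=(A+\Delta(t))x$ satisfies
\[
\|\Phi(t,t_0)\|\le\frac{\sqrt2\,c}{\eps}\bigl(\|A-\alpha I\|+\delta\bigr)
\exp\Bigl(\alpha(t-t_0)+\frac{\sqrt2\,c}{\eps}\int_{t_0}^t\|\dot\Delta(\tau)\|\,d\tau\Bigr),\qquad t\ge t_0 .
\]
\end{corollary}

One may ask whether the margin $\eps$ could be taken within the structure as well. For sparsity patterns we give a complete answer.

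\begin{theorem}[Sparsity patterns]\label{thm:pattern}
Let $\cS$ be the space of real $p\times q$ matrices with a given nonempty sparsity pattern. The following statements are equivalent:
\begin{itemize}
\item[1.] The pattern is rectangular, that is, the product of a set of rows and a set of columns.
\item[2.] There is $L>0$ such that the following holds for all $n$, all real $A,B,C$, and all periodic $C^1$ functions $K(t)\in\cS$ with $\|\dot K(t)\|\le L$: if $A_{K(t)+\Delta}+I$ is Hurwitz for all $t$ and all $\Delta\in\cS$ with $\|\Delta\|\le1$, then all solutions of $\dot x=A_{K(t)}x$ tend to zero.
\end{itemize}
\end{theorem}

So the unstructured part of the joint pseudospectrum cannot be dropped in general, but it need not be complex.

\subsection{Outline}
In section~\ref{sec:transient} we derive the transient bounds from Theorem~\ref{thm:lyap}.

Sections~\ref{sec:rank1} to~\ref{sec:lyap} prove that theorem. In section~\ref{sec:rank1} we show that a transfer function can be large compared with $1/r$ only by being close to a complex multiple of a real rank-1 matrix. In section~\ref{sec:weights} we use analyticity to show that this rank-1 matrix, as a function of the frequency, almost commutes with truncation in time. In section~\ref{sec:lyap} we define $|x|_K^2$ as the least cost of steering the system to $x$, with a frequency weight built from the imaginary part of the transfer function. The large terms in the derivative of this cost with respect to $K$ then cancel.

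Section~\ref{sec:examples} contains two examples and the proof of Theorem~\ref{thm:pattern}.

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. Remainders $o(\tau)$ may depend on all data. We write $|\cdot|$ for the Euclidean norm. Real parts, imaginary parts and conjugates of matrices are taken entrywise.

\section{Transient bounds from the Lyapunov norms}\label{sec:transient}

In this section we use Theorem~\ref{thm:lyap} for the triple $(0,I,I)$. It gives a norm $|\cdot|_A$ for every real Hurwitz matrix $A$. Let $p_+(A)$ and $p_-(A)$ be the largest and smallest eigenvalues of $P(A)$.

\begin{lemma}[Condition number]\label{lem:cond}
We have $\sqrt{p_+(A)/p_-(A)}\le24\,(4^{c_0}+1)\,\|A\|/r(A)$.
\end{lemma}

\begin{proof}
Write $r=r(A)$ and note that $r\le\|A\|$. Let $a$ and $b$ be real unit eigenvectors of $P(A)$ for $p_+$ and $p_-$, and put $\Theta=\frac r2ab^T$. The segment from $A$ to $A+\Theta$ has $\ell\le\int_0^{r/2}(r-\tau)^{-1}d\tau=\log2$. By (ii), the norms $|\cdot|_A$ and $|\cdot|_{A+\Theta}$ agree up to the factor $2^{c_0}$. By (i), the matrix $T=\e^{t(A+\Theta)}-\e^{tA}$ therefore satisfies $|Tx|_A\le(4^{c_0}+1)|x|_A$ for $t\ge0$. Hence
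\[
\sqrt{p_+}\,|a^TTb|\le|Tb|_A\le(4^{c_0}+1)\sqrt{p_-}.
\]
For $t=1/(6\|A\|)$, the exponential series gives $\|T-t\Theta\|\le t\|\Theta\|(\e^{1/4}-1)\le\frac12t\|\Theta\|$. So $a^TTb\ge tr/4=r/(24\|A\|)$, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell$ be the integral in \eqref{main}. By (iii), and by (ii) for the reversed path,
\[
\sqrt{p_-(A(t))}\,|x(t)|\le\e^{c_0\ell}|x(t_0)|_{A(t_0)}\le\e^{2c_0\ell}|x(t_0)|_{A(t)}\le\e^{2c_0\ell}\sqrt{p_+(A(t))}\,|x(t_0)|.
\]
Lemma~\ref{lem:cond} now yields \eqref{main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:joint}]
Let $\tilde A=A+\Delta(t)-\alpha I$. For real $\Theta$ with $\|\Theta\|_F<\eps$, the matrix $\tilde A+\Theta$ is Hurwitz, since otherwise adding a small positive multiple of $I$ would contradict the definition of $\alpha$. Now suppose that $\Theta$ is real and $(\tilde A+\Theta)x=\lambda x$ with $x\ne0$ and $\Re\lambda\ge0$. The same equation holds for $\Theta\Pi$, where $\Pi$ is the orthogonal projection onto the span of $\Re x$ and $\Im x$. Thus $\eps\le\|\Theta\Pi\|_F\le\sqrt2\,\|\Theta\|$. This shows $r(\tilde A)\ge\eps/\sqrt2$, and we apply Theorem~\ref{thm:main} to $\tilde A$.
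\end{proof}

\begin{remark}\label{rem:complex}
With $\eps_\star$ in place of $r$, suitable norms are easy to find. Let $N_A(x)$ be the $L^2(0,\infty)$ norm of $\e^{tA}x$. Variation of constants and the Plancherel formula give
\[
N_{A+E}(x)\le N_A(x)+\frac{\|E\|}{\eps_\star(A)}\,N_{A+E}(x),
\]
which leads to (ii) with $c_0=1$. This argument uses the resolvent bound in an essential way, so the real radius requires a different construction.
\end{remark}

\section{Rank-1 structure of large transfer functions}\label{sec:rank1}

For $K\in\cK$ let $G_K(s)=C(sI-A_K)^{-1}B$. We have
\begin{equation}\label{det}
\det(sI-A_{K+\Delta})=\det(sI-A_K)\,\det(I-\Delta G_K(s)).
\end{equation}
Hence, if $r(K)=1$, every value $G=G_K(s)$ with $\Re s\ge0$ satisfies
\begin{equation}\label{robust}
\det(I-\Delta G)\ne0\quad\text{for all }\Delta\in\R^{p\times q}\text{ with }\|\Delta\|<1.
\end{equation}
For a matrix $G\in\C^{q\times p}$ we use the notation
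\begin{equation}\label{notation}
M=\Im G,\qquad w=\|M\|,\qquad\gamma=(1+\|G\|^2)^{1/2},\qquad\theta=w/\gamma^2 .
\end{equation}
The special role of imaginary parts of rank 1 is known from the formula of Qiu et al.\ \cite{Qiu95} for the real stability radius. We need the following quantitative statement, which we prove directly.

\begin{lemma}[Rank-1 structure]\label{lem:rank1}
Let $G$ satisfy \eqref{robust}. Let $u,v$ be real unit vectors with $Mv=wu$ and $M^Tu=wv$, and put $U=uv^T$ and $g=u^TGv$. Then $\Im g=w$, and
\begin{equation}\label{rank1}
\|G-gU\|\le20,\qquad |g|^2\,\|M-wU\|\le216\,w .
\end{equation}
In particular, $\gamma\asymp1+|g|$ and $\|M-wU\|\lesssim\theta$.
\end{lemma}

\begin{proof}
Let $X=\Re G$. For real vectors $a,b$ we have the implication
\begin{equation}\label{impl}
a^TMb=0\quad\Longrightarrow\quad|a^TXb|\le|a|\,|b|,
\end{equation}
because otherwise $\Delta=ba^T/(a^TXb)$ would violate \eqref{robust}. If $w=0$, this gives $\|G\|\le1$ and we are done.

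Let $w>0$. Put $\xi=u^TXv/w$ and $Y=X-\xi M$, so that $g=(\xi+\iu)w$ and $u^TYv=0$. The implication \eqref{impl} holds also with $Y$ in place of $X$. For real unit vectors $a\perp u$ and $b\perp v$, it gives $|a^TYv|\le1$ and $|u^TYb|\le1$. With $t=a^TMb/w\in[-1,1]$ we have $(a+u)^TM(b-tv)=0$. So $|(a+u)^TY(b-tv)|\le2$, and therefore $|a^TYb|\le4$. Altogether,
\[
G=(\xi+\iu)M+Y\quad\text{with a real matrix $Y$ of norm at most 5.}
\]

Let $w_2=\|M-wU\|\le w$. To prove the second bound in \eqref{rank1} we may assume $w_2>0$. Let $u_2\perp u$ and $v_2\perp v$ be real singular vectors of $M$ for $w_2$, and put
\[
\Delta_0=k\,vu^T+l\,(vu_2^T-v_2u^T),\qquad k=2\Re(1/g),\quad l^2=\frac{w}{w_2|g|^2}.
\]
On the span of $v$ and $v_2$, the matrix $\Delta_0M$ has trace $kw=2\Re(w/g)$ and determinant $l^2ww_2=|w/g|^2$. So it has the eigenvalue $w/g=1/(\xi+\iu)$.

Suppose that $\|\Delta_0\|<1/6$. Then $\Delta=(I+\Delta_0Y)^{-1}\Delta_0$ is real with $\|\Delta\|<1$, and
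\[
I-\Delta G=(I+\Delta_0Y)^{-1}\bigl(I-(\xi+\iu)\Delta_0M\bigr)
\]
is singular. This contradicts \eqref{robust}. Hence $1/36\le k^2+2l^2\le6w/(w_2|g|^2)$, which is the second bound.

Finally, $\|G-gU\|\le5+|g|w_2/w\le5+\min(|g|,216/|g|)\le20$.
\end{proof}

\section{Weighted estimates on the imaginary axis}\label{sec:weights}

In this section, $G(s)$ is a strictly proper rational matrix function without poles in $\Re s\ge0$, and all its values there satisfy \eqref{robust}. The quantities in \eqref{notation} and Lemma~\ref{lem:rank1} become functions of $s$. Where $u,v$ are not unique, we choose them measurably.

We write $H^2$ and $H^\infty$ for the Hardy spaces of the right half-plane, and $\int$ for integration over $s=\iu\omega$ with respect to $\omega\in\R$. Let $P_+$ be the orthogonal projection of $L^2$ onto $H^2$, acting componentwise on vectors. Let $P_-=I-P_+$, with range $H^2_-$. For vector functions $a,b$ and a scalar weight $m$ we set
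\[
\langle a,b\rangle=\int a^*b,\qquad\|a\|_m^2=\int m\,|a|^2 .
\]
We use the two weights
\[
\rho=1+w,\qquad\eta=\rho/\gamma^2,\qquad\text{which satisfy}\quad\theta\le\eta\le\rho,\quad\gamma^{-2}\le\eta .
\]
For a given $G$ they are bounded above and below, so the weighted spaces coincide with $L^2$ as sets.

\subsection{A scalar analytic function}
The function $g$ need not be analytic, but it is at bounded distance from an analytic function. The proof uses the Green's formula argument from Wolff's proof of the corona theorem and a lemma of Uchiyama; see \cite[Chapter~VIII]{Gar07} and \cite[Appendix~3]{Nik86}.

\begin{lemma}[Scalar function]\label{lem:h}
There is a scalar $h\in H^\infty$ with $1/h\in H^\infty$ such that, almost everywhere on the imaginary axis,
\[
|\iu h-g|\lesssim1,\qquad|h|\asymp\gamma,\qquad\Re h\asymp\rho,\qquad\Re(1/h)\asymp\eta .
\]
\end{lemma}

\begin{proof}
(a) \emph{A local analytic substitute for $g$.} By \eqref{rank1},
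\[
\mathbb G=\begin{pmatrix}0&G\\G^T&0\end{pmatrix}\quad\text{is within distance 20 of}\quad g\begin{pmatrix}0&U\\U^T&0\end{pmatrix}.
\]
The latter matrix is normal. For $g\neq0$ it has the simple eigenvalues $\pm g$, and its other eigenvalues are zero. So the spectrum of $\mathbb G$, which is symmetric about $0$, lies in the discs of radius 20 about $g$, $-g$ and $0$. If $|g|>40$, the disc about $g$ contains exactly one eigenvalue $\mu$, which is simple.

Let $\Omega$ be the set of $s$ with $\Re s\ge0$ at which the spectral radius of $\mathbb G(s)$ exceeds 100. It is bounded and relatively open. Outside $\Omega$ we have $|g|\le120$. On $\Omega$ we have $|g|>80$, and $|\mu|$ is the spectral radius. Moreover $w>0$ there, and $\|M-wU\|<w$ by \eqref{rank1}. So the largest singular value of $M$ is simple, and $U$ and $g$ are continuous on $\Omega$. It follows that $\mu$ is analytic on $\Omega$, with
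\[
|\mu-g|\le20,\qquad\Im\mu\ge-20 .
\]

Fix a smooth $\chi:\R\to[0,1]$ that vanishes on $(-\infty,200]$ and equals 1 on $[300,\infty)$. On $\Omega$ put
\[
\varphi=\chi(|\mu|)\,\mu,\qquad\psi=\Bigl(\Bigl|\frac{\mu}{\mu+1000\iu}\Bigr|^2-\frac1{64}\Bigr)_+^3 .
\]
Both functions vanish where $|\mu|\le120$. Extended by zero, they are therefore $C^2$ functions of compact support in the closed half-plane. We have $|\varphi-g|\le320$ and $0\le\psi\lesssim1$.

As a function of $\mu$, the function $\psi$ is subharmonic, with positive Laplacian for $|\mu|\ge200$. Let $Z\subset\Omega$ be the set where $200\le|\mu|\le300$. By compactness in the variable $\mu$, the Laplacian with respect to $s$ satisfies
\[
\nabla^2\psi\ge0\ \text{ everywhere},\qquad\nabla^2\psi\gtrsim|\mu'|^2\ \text{ on }Z.
\]

(b) \emph{Distance to $H^\infty$.} Let $a,b\in H^2$ be scalar and rational, with unit $L^2$ norm. Let $d\nu$ be $\Re s$ times area measure on the right half-plane. Green's formula $\int\Psi=\iint\nabla^2\Psi\,d\nu$ applies to $\Psi=|a|^2$, $\e^\psi|a|^2$ and $\varphi ab$. Since $\nabla^2|a|^2=4|a'|^2$ and
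\[
\nabla^2(\e^\psi|a|^2)=\e^\psi\bigl(|a|^2\,\nabla^2\psi+4|a'+a\,\partial_s\psi|^2\bigr),
\]
the first two choices give
\[
\iint|a'|^2\,d\nu\lesssim1,\qquad\iint_Z|\mu'|^2|a|^2\,d\nu\lesssim1 .
\]
The same holds for $b$. The Laplacian of $\varphi ab$ vanishes outside $Z$, and on $Z$
\[
|\nabla^2(\varphi ab)|\lesssim|\mu'|^2|a||b|+|\mu'|\bigl(|a'||b|+|a||b'|\bigr).
\]
The Cauchy--Schwarz inequality thus yields $|\int\varphi ab|\lesssim1$. By density this holds for all unit vectors $a,b\in H^2$. Nehari's theorem states that the supremum of $|\int\varphi ab|$ over these $a,b$ equals the $L^\infty$ distance from $\varphi$ to $H^\infty$; see \cite[Chapter~IV]{Gar07}. So there are $\Lambda\in H^\infty$ and an absolute constant $c_1$ with $|\Lambda-g|\le c_1$ almost everywhere on the axis.

(c) Put $h=c_1+1-\iu\Lambda$. Since $\Im g=w$, we have $\rho\le\Re h\le\rho+2c_1$ on the axis. Hence $\Re h\ge1$ in the half-plane, and $1/h\in H^\infty$. From $|\iu h-g|\le2c_1+1$ and $|h|\ge1$ we get $|h|\asymp1+|g|\asymp\gamma$. Finally, $\Re(1/h)=\Re h/|h|^2\asymp\eta$.
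\end{proof}

\subsection{Projections and commutators}
The next estimate is of a type that goes back to Koosis \cite{Koo80}. We include its short proof.

\begin{lemma}[Two-weight bounds]\label{lem:two}
For vector functions $a\in L^2$,
\[
\|P_\pm a\|_\eta\lesssim\|a\|_{1/\rho},\qquad\|P_\pm a\|_\rho\lesssim\|a\|_{1/\eta}.
\]
\end{lemma}

\begin{proof}
Let $a_\pm=P_\pm a$. Since $a_+/h\in H^2$, we have $\langle a_-,a_+/h\rangle=0$. Therefore
\[
\int\Re(1/h)\,|a_+|^2=\Re\langle a,a_+/h\rangle\le\Bigl(\int\frac{|a|^2}{\Re h}\Bigr)^{1/2}\Bigl(\int\Re(1/h)\,|a_+|^2\Bigr)^{1/2}.
\]
For $a_-$ we use $\int\Re(1/h)|a_-|^2=\Re\langle a_-,a/h\rangle$ in the same way. With Lemma~\ref{lem:h} this proves the first bound. The second follows by duality.
\end{proof}

We call an operator $T$ \emph{tame} if $\|Ta\|_\rho\lesssim\|a\|_{1/\rho}$, or equivalently if $|\langle b,Ta\rangle|\lesssim\|b\|_{1/\rho}\|a\|_{1/\rho}$. Adjoints of tame operators are tame. Since the weight is scalar, so are products of a tame operator with matrix functions of norm $O(1)$, on either side.

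\begin{lemma}[Commutator]\label{lem:comm}
The commutators $[P_+,U]$ and $[P_+,U^T]$ are tame.
\end{lemma}

\begin{proof}
We first construct a matrix function $F\in H^\infty$ such that, on the axis,
\begin{equation}\label{F}
\|F-U\|\lesssim1/\gamma,\qquad\|\Im F\|\lesssim\eta .
\end{equation}
Let $F_0=G/(\iu h)\in H^\infty$. By Lemmas~\ref{lem:rank1} and~\ref{lem:h},
\[
F_0=U+\zeta U+N,\qquad\zeta=\frac{g}{\iu h}-1=O(1/\gamma),\qquad N=\frac{G-gU}{\iu h}=O(1/\gamma).
\]
Since $\Im(G-gU)=M-wU=O(\theta)$ and $\Im(1/(\iu h))=-\Re(1/h)=O(\eta)$, we have $\Im N=O(\eta)$.

The term $\zeta U$ is removed by one Newton--Schulz step. Put $F=\frac12(3F_0-F_0F_0^TF_0)\in H^\infty$. Using $UU^TU=U$, we find
\[
F=U+\mathcal L(\zeta U+N)+O(\gamma^{-2}),\qquad\mathcal L(Y)=\tfrac12\bigl(3Y-YU^TU-UY^TU-UU^TY\bigr).
\]
The map $\mathcal L$ is complex-linear, has real coefficients, and satisfies $\mathcal L(U)=0$. So $F=U+\mathcal L(N)+O(\gamma^{-2})$, which gives \eqref{F}.

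Multiplication by $F$ preserves $H^2$, and multiplication by $\overline F$ preserves $H^2_-$. Hence
\[
[P_+,F]=P_+FP_-=2\iu\,P_+(\Im F)P_- .
\]
By Lemma~\ref{lem:two} and \eqref{F},
\begin{align*}
\|P_+(\Im F)P_-a\|_\rho&\lesssim\|(\Im F)P_-a\|_{1/\eta}\lesssim\|P_-a\|_\eta\lesssim\|a\|_{1/\rho},\\
\|(U-F)P_+a\|_\rho&\lesssim\|P_+a\|_\eta\lesssim\|a\|_{1/\rho},\\
\|P_+(U-F)a\|_\rho&\lesssim\|(U-F)a\|_{1/\eta}\lesssim\|a\|_{1/\rho}.
\end{align*}
So $[P_+,U]$ is tame, and so is $[P_+,U^T]=-[P_+,U]^*$.
\end{proof}

\section{Construction of the Lyapunov norms}\label{sec:lyap}

We now prove Theorem~\ref{thm:lyap}. Let $K\in\cK$. The pair $(A_K,B)$ is controllable and $C\ne0$, so $G_K$ does not vanish identically. Then $r(K)<\infty$, as is seen from \eqref{det} with a real $s>0$ and a real $\Delta$ of rank 1. The function $r$ has Lipschitz constant 1.

\subsection{The cost of a past trajectory}
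With $M_K=\Im G_K(\iu\omega)$ we define the weight
\begin{equation}\label{W}
W_K(\omega)=\frac{M_K^TM_K}{\|M_K\|}+\frac{\|M_K\|}{1+r(K)^2\|G_K(\iu\omega)\|^2}\,I,
\end{equation}
and we set $W_K=0$ where $M_K=0$. Locally in $K$, this weight is bounded and Lipschitz continuous with respect to $K$, uniformly in $\omega$.

A \emph{past trajectory} is a pair of complex vector functions $x\in H^1(-\infty,0)$ and $f\in L^2(-\infty,0)$ with $\dot x=Ax+Bf$; here $H^1$ is the Sobolev space. This notion does not involve $K$. Put $f_K=f-KCx$ for $t<0$ and $f_K=0$ for $t>0$. Then $\dot x=A_Kx+Bf_K$ for $t<0$, and hence
\begin{equation}\label{state}
x(t)=\int_{-\infty}^t\e^{(t-t')A_K}Bf_K(t')\,dt',\qquad t\le0 .
\end{equation}
The transform $\widehat f_K(s)=\int_{-\infty}^0\e^{-st}f_K(t)\,dt$ belongs to $H^2_-$. We define the cost of the trajectory, and the least cost of reaching $x_0$, by
\begin{equation}\label{cost}
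J_K=\langle\widehat f_K,W_K\widehat f_K\rangle,\qquad V_K(x_0)=\inf\{J_K:x(0)=x_0\}.
\end{equation}
This is a frequency-weighted analogue of the required supply of Willems \cite{Wil72}.

\begin{lemma}[Frozen Lyapunov property]\label{lem:frozen}
$V_K$ is a positive definite Hermitian form, and $V_K(\e^{tA_K}x_0)\le V_K(x_0)$ for $t\ge0$.
\end{lemma}

\begin{proof}
By controllability every $x_0$ is reached. So $V_K$ is the quotient of a positive semidefinite Hermitian form under a surjective linear map, and is itself such a form.

Extend a past trajectory to $[0,t]$ by the free motion of $A_K$, and translate it back by $t$. The new trajectory ends at $\e^{tA_K}x_0$. Its transform $\widehat f_K$ is the old one multiplied by $\e^{\iu\omega t}$, so the cost is unchanged. This proves the inequality.

It remains to prove definiteness. Since $G_K$ is nonzero, analytic in $\Re s\ge0$ and zero at infinity, some entry of $M_K$ is a nonzero bounded rational function of $\omega$. Reflecting the zeros of its numerator across the axis where necessary, we find a polynomial $\pi$ without zeros in $\Re s<0$ and an integer $d\ge\deg\pi$ such that
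\[
W_K(\omega)\ge|\phi(\iu\omega)|^2I\qquad\text{for}\quad\phi(s)=\pi(s)/(1-s)^d .
\]
Then $\phi\widehat f_K\in H^2_-$ has $L^2$ norm at most $J_K^{1/2}$. So the value of $\widehat f_K$, or of one of its derivatives, at a given point of $\Re s<0$ is bounded by a fixed multiple of $J_K^{1/2}$. By \eqref{state}, $x(0)$ is a linear function of finitely many such values, taken at the eigenvalues of $A_K$. Hence $V_K(x_0)>0$ for $x_0\ne0$.
\end{proof}

\subsection{Derivative of the cost}
We fix a past trajectory and $K\in\cK$. Our aim is the bound
\begin{equation}\label{dini}
\limsup_{\tau\downarrow0}\frac{J_{K+\tau E}-J_K}{\tau}\le2c_0\,\frac{\|E\|}{r(K)}\,J_K\qquad\text{for all }E\in\R^{p\times q}.
\end{equation}
Multiplying $B$ by a positive number and dividing all gains and inputs by it changes all costs by a common factor. We may therefore assume $r(K)=1$, and also $\|E\|=1$.

We write $G=G_K$, $z=\widehat f_K$, $J=J_K$ and $W_\tau=W_{K+\tau E}$. Sections~\ref{sec:rank1} and~\ref{sec:weights} apply to $G$. The weight $W=W_0$ satisfies
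\begin{equation}\label{zWz}
z^*Wz=|Mz|^2/w+\theta|z|^2 .
\end{equation}
By \eqref{state}, the function $Cx$, extended by zero to $t>0$, has the transform $P_-(Gz)$. Hence
\[
\widehat f_{K+\tau E}=z-\tau EP_-(Gz)=z_\tau+\tau EP_+(Gz),\qquad z_\tau=(I-\tau EG)z,
\]
and therefore
\begin{equation}\label{split}
J_{K+\tau E}=\int z_\tau^*W_\tau z_\tau+2\tau\Re\langle Wz,EP_+(Gz)\rangle+o(\tau).
\end{equation}
We estimate the two terms separately. The first is treated at each frequency.

\begin{lemma}[Change of the weight]\label{lem:local}
For every $\omega$,
\[
|z_\tau^*W_\tau z_\tau-z^*Wz|\lesssim\tau\,z^*Wz+o(\tau)\qquad\text{as }\tau\downarrow0 .
\]
\end{lemma}

\begin{proof}
The transfer function at $K+\tau E$ is $G_\tau=G(I-\tau EG)^{-1}=(I-\tau GE)^{-1}G$. Since $E$ is real, its imaginary part is
\begin{equation}\label{Mtau}
M_\tau=(I-\tau\overline GE)^{-1}M(I-\tau EG)^{-1}.
\end{equation}
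If $w=0$, then $W_\tau=0$ and there is nothing to prove. So let $w>0$.

Put $\kappa=v^TEu\in[-1,1]$ and $\beta=\kappa\Re g$. We use $UEU=\kappa U$, $G=gU+O(1)$, $M=wU+O(\theta)$ and $\gamma\theta\le w$. The derivatives at $\tau=0$ are then
\[
\dot M=\overline GEM+MEG=2\beta M+O(w),\qquad\dot G=GEG=\kappa g\,G+O(\gamma).
\]
Let $w_\tau=\|M_\tau\|$, $\gamma_\tau^2=1+r(K+\tau E)^2\|G_\tau\|^2$ and $\theta_\tau=w_\tau/\gamma_\tau^2$. Since $|r(K+\tau E)-1|\le\tau$ and $|\beta|\le\gamma$, we obtain, up to terms $o(\tau)$,
\begin{equation}\label{ratios}
\frac{w_\tau}{w}=1+2\beta\tau+O(\tau),\qquad\frac{\gamma_\tau^2}{\gamma^2}=1+2\beta\tau+O(\tau),\qquad\frac{\theta_\tau}{\theta}=1+O(\tau).
\end{equation}

Let $m=Mz=w(v^Tz)u+O(\theta|z|)$. By \eqref{Mtau}, $M_\tau z_\tau=(I-\tau\overline GE)^{-1}m$. Its derivative at $\tau=0$ is
\[
\overline GEm=\kappa\overline g\,m+O(|m|+\gamma\theta|z|).
\]
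The terms with $\beta$ therefore cancel in the quotient $|M_\tau z_\tau|^2/w_\tau$. Up to $o(\tau)$, and using $\gamma\theta/w=1/\gamma$,
\[
\Bigl|\frac{|M_\tau z_\tau|^2}{w_\tau}-\frac{|m|^2}{w}\Bigr|\lesssim\tau\Bigl(\frac{|m|^2}{w}+\frac{|m||z|}{\gamma}\Bigr).
\]
From $u^Tm=w\,v^Tz$ we get $|Gz|\lesssim\gamma|m|/w+|z|$. So by \eqref{ratios}, again up to $o(\tau)$,
\[
\bigl|\theta_\tau|z_\tau|^2-\theta|z|^2\bigr|\lesssim\tau\theta\bigl(|z|^2+|z||Gz|\bigr)\lesssim\tau\Bigl(\theta|z|^2+\frac{|m||z|}{\gamma}\Bigr).
\]
Finally, $|m||z|/\gamma$ is the geometric mean of the two terms in \eqref{zWz}. This yields the stated bound.
\end{proof}

The second term in \eqref{split} is caused by the truncation at time zero. It couples different frequencies.

\begin{lemma}[Truncation term]\label{lem:trunc}
We have $|\Re\langle Wz,EP_+(Gz)\rangle|\lesssim J$.
\end{lemma}

\begin{proof}
Since $z\in H^2_-$, also $\overline Gz\in H^2_-$. Thus $P_+(Gz)=2\iu P_+(Mz)$, and we must show that
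\[
|\Im\langle Wz,EP_+(Mz)\rangle|\lesssim J .
\]
Let $Q=U^TU=vv^T$ and $a=wQz$. By Lemma~\ref{lem:rank1},
\[
Wz=a+b_1,\qquad Mz=Ua+b_2,\qquad|b_1|+|b_2|\lesssim\theta|z| .
\]
In view of \eqref{zWz}, $|a|\le|Mz|$, $w\le\rho$ and $\theta\le\eta$, we have
\[
\|a\|_{1/\rho}^2\le\|Mz\|_{1/\rho}^2\le J,\qquad\|b_1\|_{1/\eta}^2+\|b_2\|_{1/\eta}^2\lesssim J .
\]
Lemma~\ref{lem:two} bounds the terms that contain $b_1$ or $b_2$:
\[
|\langle b_1,EP_+(Mz)\rangle|\le\|b_1\|_{1/\eta}\|P_+(Mz)\|_\eta\lesssim J,\qquad
|\langle a,EP_+b_2\rangle|\le\|a\|_{1/\rho}\|P_+b_2\|_\rho\lesssim J .
\]
For the remaining term we use $a=Qa$ and Lemma~\ref{lem:comm}:
\[
\langle a,EP_+(Ua)\rangle=\langle a,SP_+a\rangle+O(J),\qquad S=QEU=(v^TEu)\,vv^T .
\]
Since $E$ is real, $S$ is real and symmetric. Therefore
\[
2\iu\Im\langle a,SP_+a\rangle=\langle a,[S,P_+]a\rangle .
\]
We have $S=U^TUEU$, and the constant matrix $E$ commutes with $P_+$. By Lemma~\ref{lem:comm} and the product rule for commutators, $[S,P_+]$ is tame. So the last expression is $O(J)$.
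\end{proof}

\subsection{Proof of Theorem~\ref{thm:lyap}}
The difference quotients of $z_\tau^*W_\tau z_\tau$ are dominated by a fixed multiple of $|z|^2$, which is integrable. Fatou's lemma, the expansion \eqref{split}, and Lemmas~\ref{lem:local} and~\ref{lem:trunc} therefore prove \eqref{dini} with an absolute constant $c_0$.

Define $P(K)$ by $x^TP(K)x=V_K(x)$ for $x\in\R^n$. Lemma~\ref{lem:frozen} shows that $P(K)$ is positive definite and gives (i).

For a fixed past trajectory, $J_K$ is locally Lipschitz continuous in $K$. Along an absolutely continuous path, \eqref{dini} thus gives
\[
\frac{d}{d\tau}J_{K(\tau)}\le2c_0\,\frac{\|\dot K(\tau)\|}{r(K(\tau))}\,J_{K(\tau)}\qquad\text{almost everywhere.}
\]
Hence $J_{K(t)}\le\e^{2c_0\ell}J_{K(t_0)}$. Taking the infimum over all past trajectories with a given endpoint proves (ii).

By (ii), $P(K)$ is locally Lipschitz continuous, and along the path $\dot P\le2c_0\|\dot K\|\,r(K)^{-1}P$ almost everywhere. Together with (i), this gives
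\[
\frac d{d\tau}\,x^TPx\le2c_0\,\frac{\|\dot K\|}{r(K)}\,x^TPx
\]
along solutions, which proves (iii). \hfill$\square$

\section{Examples}\label{sec:examples}

\subsection{A lightly damped oscillator}
For large $m$ we consider
\[
A=\begin{pmatrix}-d&m\\-\omega^2/m&-d\end{pmatrix},\qquad d=\frac4m,\quad1\le\omega\le2 .
\]
A real $2\times2$ matrix is Hurwitz if and only if its trace is negative and its determinant is positive. So
\[
r(A)=\min\{d,\sigma_{\min}(A)\}=\frac{\omega^2}{m}\bigl(1+O(m^{-2})\bigr).
\]
The resolvent at $\iu\omega$ has the entry $m/(d^2+2\iu\omega d)$, so that $\eps_\star(A)=O(m^{-2})$. For a given function $\omega(t)$, the exponent in \eqref{main} stays bounded as $m\to\infty$. The exponent obtained from Remark~\ref{rem:complex} is larger by a factor of order at least $m$.

We now excite the oscillator parametrically in the classical way. We take $\omega=2$ for a time $\pi/4$, then $\omega=1$ for a time $\pi/2$, and repeat. Each cycle multiplies the vector $(1,0)^T$ by $-2\e^{-3\pi d/4}$. Replacing the jumps by short monotone ramps changes this Floquet multiplier arbitrarily little. One cycle then contributes $4\log2\,(1+O(m^{-2}))$ to the integral in \eqref{main}. Letting the number of cycles and then $m$ tend to infinity shows that $c\ge1/4$. So the exponent in \eqref{main} has the correct order, in a regime where the real and complex radii are far apart.

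\subsection{Sparsity patterns}

\begin{proof}[Proof of Theorem~\ref{thm:pattern}]
\emph{1.\ implies 2.} After deleting the unused columns of $B$ and rows of $C$, we may assume $\cS=\R^{p\times q}$. Take $L=1/(2c_0)$. The controllable subspace of $(A,B)$ is invariant under every $A_K$. On the quotient by it, the equation has a constant Hurwitz matrix. The same holds on the subspace itself if $C$ vanishes there. Otherwise we apply Theorem~\ref{thm:lyap} to the restriction of $(A+I,B,C)$, for which $r(K(t))\ge1$. Since $K(t)$ is periodic, solutions in the subspace are bounded by a multiple of $\e^{-t/2}$. In all cases the Floquet multipliers lie in the open unit disc.

\emph{2.\ implies 1.} A pattern that is not rectangular contains positions $(i,j)$ and $(k,l)$ but not $(i,l)$. Then $i\ne k$ and $j\ne l$. We set all columns of $B$ other than $i,k$ and all rows of $C$ other than $j,l$ to zero. After relabeling, the gains that matter have the form
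\[
K=\begin{pmatrix}k_1&0\\k_3&k_2\end{pmatrix},
\]
where $k_1,k_2$ are free and $k_3$ is either free or zero. For large $\nu$ we choose
\[
G(s)=\begin{pmatrix}0&g_1(s)\\g_2(s)&0\end{pmatrix},\qquad
g_1(s)=\frac{\nu\,(s+2)^3}{8\,(s+\nu+1)^4},\qquad g_2(s)=\frac{\nu^3}{(s+2)^3}.
\]
Let $(A,B,C)$ be a real realization of order 7, with eigenvalues $-2$ and $-\nu-1$.

For $\Re s\ge-1$ we have $|g_1|\le1/8$ and $|g_1g_2|\le1/8$. So if all $|k_j|\le2$, then
\[
\det(I-KG)=1-k_3g_1-k_1k_2g_1g_2\ne0
\]
in this half-plane, and $A_K+I$ is Hurwitz. The hypothesis on the frozen matrices in statement~2 thus holds for every $K(t)\in\cS$ with $\|K(t)\|\le1$.

We now construct a growing solution of $\dot x=Ax+Bf$, with output $y=Cx$, by superposing responses to exponential inputs. Write $g_1(1+\iu\nu)=b\,\e^{\iu\phi}$ with $b>0$. Then $b\to1/32$ as $\nu\to\infty$. The input $f_2=\e^t\cos\nu t$ has the response $y_1=b\,\e^t\cos(\nu t+\phi)$. We put
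\[
k_1(t)=\nu^{-3/2}\cos(\nu t+\phi),\qquad f_1=k_1y_1=\tfrac12b\,\nu^{-3/2}\e^t\bigl(1+\cos(2\nu t+2\phi)\bigr).
\]
The response to $f_1$ is
\[
y_2=\tfrac12b\,\nu^{-3/2}\e^t\Bigl(\frac{\nu^3}{27}+\Re\bigl(g_2(1+2\iu\nu)\,\e^{2\iu(\nu t+\phi)}\bigr)\Bigr),\qquad|g_2(1+2\iu\nu)|\le\tfrac18 .
\]
For large $\nu$ this function has no zeros, and we put $k_2=f_2/y_2$ and $k_3=0$. Then $f=K(t)y$, where $K(t)\in\cS$ is smooth and periodic with
\[
\|K(t)\|=O(\nu^{-3/2}),\qquad\|\dot K(t)\|=O(\nu^{-1/2}).
\]
So $\dot x=A_{K(t)}x$ has a solution that grows like $\e^t$. Since $\nu$ is arbitrarily large, statement~2 fails for every $L>0$.
\end{proof}

\end{document}
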